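# Optimal adaptive acquisition for PCA when samples can be remeasured

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sample that has been measured cheaply can often be measured again, for longer or with a better instrument. The data already collected can then be used to decide which samples deserve the expense. This paper determines the best way to do so for principal component analysis (PCA). We consider one uniformly random component, real Gaussian coefficients and noise of known variances, finitely many sources, and a number of measurements proportional to the dimension. We show that under every adaptive policy, optimally weighted PCA is the best estimator and its asymptotic performance solves one scalar equation. We then characterize the resources needed for a given performance, over all policies and estimators, by a linear program over functions of two real variables. For two sources applied in sequence, remeasuring the samples with the largest absolute PCA scores in small batches is asymptotically optimal. Adaptivity never lowers the budget at which recovery begins, but for suitable sources it lowers the budget for high accuracy by an arbitrarily large factor.**

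***Index Terms*—adaptive sampling, heterogeneous quality, large-dimensional data, principal component analysis, two-phase design**

## I. Introduction

The quality of a sample is often something that one buys in installments. An exposure can be extended, a library can be sequenced more deeply, and a specimen screened by an inexpensive sensor can be sent to a reference laboratory. The resulting datasets have heterogeneous noise, and the experimenter chooses the heterogeneity.

Hong and Balzano [1] asked how to divide a budget among sources of different quality when the goal is PCA. They maximized the asymptotic performance of optimally weighted PCA [2] over the numbers of samples taken from each source, and showed that an extreme point of the constraint polyhedron is optimal. Under a single budget, one quality level suffices. Their designs are fixed before any data are seen.

Samples are not equally valuable, however. Those with large coefficients along the component carry more information about it, and a first measurement hints at which ones they are. This paper answers the resulting question: *what is the best way to acquire data for PCA when any sample may be revisited in light of everything seen so far?*

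The difficulty is a feedback loop. Recognizing valuable samples requires an estimate of the component, and in high dimensions that estimate depends appreciably on the noise in those same samples. The final noise levels are therefore correlated with both signal and noise, so the usual random matrix formulas do not apply. Moreover, a policy may revise its plan after every measurement.

We solve the problem for the one-component Gaussian model in the proportional regime.

- Theorem 1 gives the performance of *every* policy in terms of its final noise levels and the signal energy it has captured.
- Theorem 2 gives the exact region of resources sufficient for a target performance. Finitely many rounds of weighted PCA attain every interior point.
- Theorem 3 shows that a greedy algorithm attains the same region for two sources applied in sequence.

For fixed designs, the performance of optimally weighted PCA was found in [2], and Behne and Reeves [3] proved it information-theoretically optimal in the rank-one Gaussian model. Remeasuring a selected subsample goes back to Neyman [4]. The selection rule closest to ours is that of Lotspeich and Manschot [5]. They validate records with extreme first principal component scores in order to estimate regression coefficients, and assess the rule through simulations and an application. Data selection for supervised learning has been studied in the proportional regime [6], [7], and adaptivity in low-rank problems has been studied at the level of rates [8], [9]. We know of no earlier exact optimum for adaptive remeasurement in high-dimensional PCA.

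Section II sets up the model and Section III states the results. Sections IV and V work out an example and some consequences. Section VI proves the theorems.

## II. Data model and optimally weighted PCA

The component $\boldsymbol u$ is uniform on the unit sphere of $\mathbb R^d$ and has known signal variance $\lambda>0$. Sample $j$ has coefficient $z_j\sim\mathcal N(0,1)$. There are $L$ sources with known noise variances $v_\ell>0$. Applying source $\ell$ to sample $j$ returns $\sqrt\lambda z_j\boldsymbol u+\sqrt{v_\ell}\boldsymbol g_{j\ell}$, where $\boldsymbol g_{j\ell}\sim\mathcal N(0,\boldsymbol I_d)$. The component, coefficients and noise vectors are independent. We rescale each measurement to

$$\boldsymbol y_{j\ell}=\delta_\ell z_j\boldsymbol u+\sqrt{\delta_\ell}\,\boldsymbol g_{j\ell},\qquad \delta_\ell:=\lambda/v_\ell. \tag{1}$$

The *state* $\ell_j$ of sample $j$ is the last source applied to it, or $0$ if there is none. Source $\ell$ can be applied only to samples in a prescribed state $\ell^-\in\{0,\dots,\ell-1\}$. The sources thus form a tree rooted at $0$. By listing an instrument several times, one can represent any finite menu of measurement sequences. Taking every $\ell^-=0$ forbids remeasurement, as in [1].

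Let $\mathcal P_\ell$ be the set of sources on the path from the root to $\ell$, and put

$$s_\ell:=\sum_{k\in\mathcal P_\ell}\delta_k,\qquad \tau_j:=s_{\ell_j},\qquad \boldsymbol Y_j:=\sum_{k\in\mathcal P_{\ell_j}}\boldsymbol y_{jk}.$$

Thus $s_0=0$, and $\tau_j$ is the accumulated signal-to-noise ratio of sample $j$.

A *policy* repeatedly chooses a sample and an admissible source, or stops. It may use all earlier measurements, independent randomness and unlimited computation. Let $n_\ell$ be the number of times it uses source $\ell$. Throughout, the sources are fixed, $d\to\infty$, and the total number of measurements is at most a deterministic $N=O(d)$.

Averaging the measurements of each sample by inverse variance and applying the optimal weights of [2] gives

$$\hat{\boldsymbol u}:=\text{leading unit eigenvector of }\ \boldsymbol H:=\frac1d\sum_j\frac{\boldsymbol Y_j\boldsymbol Y_j^\top}{1+\tau_j}. \tag{2}$$

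The *performance* of a unit-norm estimator $\tilde{\boldsymbol u}$ is $\langle\boldsymbol u,\tilde{\boldsymbol u}\rangle^2$.

## III. Main results: optimal adaptive acquisition

We begin with the performance of an arbitrary policy.

**Theorem 1 (Performance of every policy).** *For any sequence of policies in the model of Section II, let $r$ be the largest solution $x\in(0,1)$ of*

$$\frac{x}{1-x}=\frac1d\sum_j\tau_j\Big(z_j^2-\frac1{1+\tau_jx}\Big), \tag{3}$$

*with $r=0$ if there is none. Then $\langle\boldsymbol u,\hat{\boldsymbol u}\rangle^2=r+o_P(1)$, and every unit-norm estimator satisfies $\langle\boldsymbol u,\tilde{\boldsymbol u}\rangle^2\le r+o_P(1)$.*

For a fixed design, $z_j^2$ averages to one and (3) becomes the equation optimized in [1]. Given the final noise levels, the entire effect of adaptivity is to change the captured energy $\sum_j\tau_jz_j^2$.

How much energy can a policy capture? We will show that at performance $x$, a sample in state $\ell$ behaves like the scalar observation $B(s_\ell x)$, where

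$$B(s):=sz+W(s),$$

$z\sim\mathcal N(0,1)$, and $W$ is an independent standard Brownian motion. Given $B(s)$, the law of $z$ is $\mathcal N\big(B(s)/(1+s),\,1/(1+s)\big)$, and the past of $B$ is a Brownian bridge independent of $z$ and of the future.

For a function $\Pi$ of $B(s)$ and $s'\ge s$, define its *lift* $[\Pi]_{s'}:=\mathbb E[\Pi\mid B(s')]$. Lifts compose, and they preserve $\mathbb E[\Pi\,\varphi(z,B(s''))]$ for $s''\ge s'$. Define also

$$w_\ell(x):=\delta_\ell\Big(z^2-\frac1{(1+s_{\ell^-}x)(1+s_\ell x)}\Big). \tag{4}$$

These terms increase with $x$, and their sum along a path telescopes to the summand of (3).

**Definition (Schedule).** Let $\rho\in(0,1)$. A *$\rho$-schedule* assigns to each source $\ell$ and each $x\in(0,\rho]$ a nonnegative function $\Pi_\ell(x)$ of $B(s_{\ell^-}x)$ such that, almost surely,

$$\sum_{k:\,k^-=\ell}\Pi_k(x)\le[\Pi_\ell(x)]_{s_\ell x}\qquad(\ell\ge1), \tag{S1}$$

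$$\Pi_\ell(x')\ge[\Pi_\ell(x)]_{s_{\ell^-}x'}\qquad(x<x'), \tag{S2}$$

$$\sum_\ell\mathbb E[\Pi_\ell(x)w_\ell(x)]\ge\frac x{1-x}. \tag{S3}$$

Its *usage* is $(\mathbb E\Pi_\ell(\rho))_{\ell=1}^L$. Let $\mathcal C(\rho)$ be the closure of the set of vectors that entrywise dominate the usage of some $\rho$-schedule.

Think of $\Pi_\ell(x)$ as the density, per dimension, of samples that have received source $\ell$ when the performance reaches $x$. Condition (S1) says that samples leave a state only after entering it, and (S2) says that measurements cannot be undone. Condition (S3) says that every intermediate performance level must be earned.

When $\ell^-=0$, $\Pi_\ell(x)$ is deterministic, so every schedule is bounded by (S1) and (S2). All the constraints are linear, so $\mathcal C(\rho)$ is convex.

**Theorem 2 (Optimal acquisition).** *Fix $\rho\in(0,1)$ in the model of Section II.*

*(a) If $\boldsymbol c$ is an interior point of $\mathcal C(\rho)$, there are policies with $n_\ell\le c_\ell d$ for all $\ell$ and $\mathbb P(\langle\boldsymbol u,\hat{\boldsymbol u}\rangle^2\ge\rho)\to1$. They use a number of batches independent of $d$, and select samples using only their states and current scores $|\langle\boldsymbol Y_j,\hat{\boldsymbol u}\rangle|$, with randomization.*

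*(b) For all sequences of policies and unit-norm estimators, and all $\varepsilon>0$,*

$$\mathbb P\big(\langle\boldsymbol u,\tilde{\boldsymbol u}\rangle^2\ge\rho\ \text{ and }\ \operatorname{dist}(\boldsymbol n/d,\mathcal C(\rho))\ge\varepsilon\big)\to0.$$

In particular, with per-measurement costs $\kappa_\ell>0$, the least budget per dimension is the value of the linear program

$$b^\star(\rho):=\inf_{\rho\text{-schedules}}\ \sum_\ell\kappa_\ell\,\mathbb E\Pi_\ell(\rho). \tag{5}$$

Several budgets and supply limits are handled by intersecting their polyhedron with $\mathcal C(\rho)$.

The program is infinite-dimensional, although it does not involve $d$. For a screening source followed by one further source, the optimal selection rule is explicit.

**Algorithm 1** Greedy remeasurement

```
Input: quantities n1, n2; batch size M = ceil(eps * d).
1: apply source 1 to n1 samples
2: while at least M uses of source 2 and M samples in state 1 remain:
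3:     compute the weighted PCA estimate (2)
4:     apply source 2 to the M samples in state 1 with largest score
5: return the weighted PCA estimate (2)
```

**Theorem 3 (Greedy remeasurement is optimal).** *In the model of Section II, let $L=2$ with $1^-=0$ and $2^-=1$. Let $\boldsymbol c$ be an interior point of $\mathcal C(\rho)$. For every sufficiently small fixed $\varepsilon>0$, Algorithm 1 with quantities $\lfloor c_1d\rfloor,\lfloor c_2d\rfloor$ satisfies $\mathbb P(\langle\boldsymbol u,\hat{\boldsymbol u}\rangle^2\ge\rho)\to1$.*

*Remark (Scope).* The policies in Theorems 2(a) and 3 are rotation equivariant, so their guarantees hold for every fixed $\boldsymbol u$. The region $\mathcal C(\rho)$ is therefore also the minimax answer. Unlike [1], [2], we assume Gaussian data and a single component.

## IV. Illustrative example

At high accuracy, (5) has a closed form. Let $\phi$ be the standard normal density, $q(a):=2\int_a^\infty\phi$, and $I_\ell:=s_\ell^2/(1+s_\ell)$.

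**Corollary 4 (High accuracy).** *For two sources as in Theorem 3, $(1-\rho)b^\star(\rho)\to1/\sup_{a\ge0}\operatorname{eff}(a)$ as $\rho\uparrow1$, where*

$$\operatorname{eff}(a):=\frac{I_1+(I_2-I_1)q(a)+2\delta_2\frac{s_1}{1+s_1}a\phi(a)}{\kappa_1+\kappa_2q(a)}. \tag{6}$$

*Proof.* The numerator of (6) is

$$U(a)=\mathbb Ew_1(1)+\mathbb E\big[w_2(1)\,\mathbf 1\{|B(s_1)|>a\sqrt{s_1(1+s_1)}\}\big].$$

Write the usage of a schedule as $(c_1,c_1q(a))$ with $a\in[0,\infty]$. We have $0\le[\Pi_2(\rho)]_{s_1}\le c_1$, and $\mathbb E[w_2(1)\mid B(s_1)]$ increases with $|B(s_1)|$. So (S3) and $w_\ell(\rho)\le w_\ell(1)$ give $\rho/(1-\rho)\le c_1U(a)$. This is the lower bound.

For the upper bound, fix $a$ and $\varepsilon>0$, and set $\Pi_1\equiv c_1:=(1+\varepsilon)/((1-\rho)U(a))$. Source 1 alone satisfies (S3) up to $x_0:=\min\{\rho,1-1/(c_1I_1)\}$. Let $\Pi_2$ vanish below $x_0$, and from $x_0$ on let it be the lift of $c_1\mathbf 1\{|B(s_1x_0)|>a\sqrt{s_1(1+s_1)}\}$. Since $x_0\to1$, the left side of (S3) on $[x_0,\rho]$ is at least $c_1(U(a)-o(1))\ge1/(1-\rho)$. The cost is $c_1(\kappa_1+\kappa_2q(a)+o(1))$. □

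The two pure fixed designs correspond to $a=\infty$ (remeasure nothing) and $a=0$ (remeasure everything). By [1, Corollary 2], one of them is the best fixed design.

**Example 1.** Let $\lambda=10$, $v_1=v_2=2$, and $(\kappa_1,\kappa_2)=(1,2)$. A sample then has noise variance $2$ at cost $1$, or noise variance $1$ at total cost $3$. These are the qualities and prices in [1, Example 1], here without supply limits. We find

$$\operatorname{eff}(\infty)\approx4.17,\qquad\operatorname{eff}(0)\approx3.03,\qquad\operatorname{eff}(1.5)\approx5.08.$$

At high accuracy, the best fixed design never buys the higher quality. The best adaptive design buys it for about 13% of the samples and needs about 18% less budget.

## V. Case studies and insights

### A. Without remeasurement

If every $\ell^-=0$, schedules are deterministic, and $\mathcal C(\rho)$ consists of the $\boldsymbol c\in\mathbb R_+^L$ with $\sum_\ell c_\ell s_\ell^2(1-\rho)/(1+s_\ell\rho)\ge1$. This is the half-space behind the extreme point theorem of [1].

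### B. The gain from adaptivity is unbounded

In Corollary 4, let cost equal precision, so $\kappa_\ell=\delta_\ell$. Both pure fixed designs then have efficiency below $1$. Fix $s_1$, let $s_2\to\infty$, and choose $q(a)=(\log s_2)/s_2$. Then $a^2\sim2\log s_2$ and $2a\phi(a)\sim a^2q(a)$, so

$$\operatorname{eff}(a)\ge\Big(\frac{2s_1}{1+s_1}-o(1)\Big)\log s_2.$$

For $(s_1,s_2)=(5,500)$, the high-accuracy budget already falls by a factor of about $4.4$.

### C. The recovery threshold does not move

PCA has a phase transition below which it recovers nothing [10], [11]. The next lemma says that every schedule must cross it with a fixed design.

**Lemma 5.** *For a schedule, let $c_\ell^0:=\lim_{x\downarrow0}\mathbb E\Pi_\ell(x)$. Then $\Pi_\ell(x)\ge c_\ell^0$ for all $x$, and*

$$\sum_{k:\,k^-=\ell}c_k^0\le c_\ell^0\quad(\ell\ge1),\qquad\sum_\ell(s_\ell^2-s_{\ell^-}^2)\,c_\ell^0\ge1.$$

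*Proof.* The limits exist by (S2). For $s>0$, the law of $B(sy)$ given $B(sx)=b$ is $\mathcal N(yb/x,\,sy(1-y/x))$. Its total variation distance from the unconditional law $\mathcal N(0,sy(1+sy))$ vanishes as $y\downarrow0$. Schedules are bounded, so (S2) gives $\Pi_\ell(x)\ge c_\ell^0$. (When $\ell^-=0$ this is immediate.) Taking expectations in (S1) gives the first displayed inequality. Finally,

$$\bar w_\ell(x):=\mathbb E[w_\ell(x)\mid B(s_{\ell^-}x)]=\delta_\ell\Big(\frac{B(s_{\ell^-}x)^2}{(1+s_{\ell^-}x)^2}+\frac{s_\ell x}{(1+s_{\ell^-}x)(1+s_\ell x)}\Big) \tag{7}$$

satisfies $\|\bar w_\ell(x)\|_{L^2}=O(x)$ and $\mathbb E\bar w_\ell(x)/x\to s_\ell^2-s_{\ell^-}^2$. Since $\Pi_\ell(x)\to c_\ell^0$ in $L^2$, dividing (S3) by $x$ finishes the proof. □

**Corollary 6.** *Let $\bar\kappa_\ell:=\sum_{k\in\mathcal P_\ell}\kappa_k$. Then $\lim_{\rho\downarrow0}b^\star(\rho)=\min_\ell\bar\kappa_\ell/s_\ell^2$, the same as for fixed designs.*

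*Proof.* The numbers $\bar c_\ell:=c_\ell^0-\sum_{k^-=\ell}c_k^0$ are nonnegative and satisfy $\sum_\ell\bar c_\ell s_\ell^2\ge1$. The cost is at least $\sum_\ell\bar c_\ell\bar\kappa_\ell$. Conversely, assigning the constant $(1+s_\ell\rho)/(s_\ell^2(1-\rho))$ to the sources in $\mathcal P_\ell$, and zero to the rest, gives a $\rho$-schedule. □

## VI. Proof of main results (Theorems 1–3)

Stages 1–3 prove Theorem 1. Stage 4 describes the sets of samples that a policy can select. Stages 5 and 6 prove Theorem 2, and Stage 7 proves Theorem 3. We use Gaussian concentration for Lipschitz functions and the Sudakov–Fernique inequality [12]. Constants $C$ do not depend on $d$, and random $o(1)$ terms vanish in probability.

Enlarge $N$ to $\lceil\alpha d\rceil$ for a constant $\alpha$, and use a pool of $N$ samples. After the policy stops at time $T$, continue it with fresh samples until time $N$. Let $\mathcal F_t$ be generated by its randomness and its first $t$ measurements. We often omit the index $t$.

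Let $\boldsymbol D$ have columns $\boldsymbol y_{j\ell}/\sqrt d$, including the unobserved ones. With high probability, $\|\boldsymbol D\|\le C$ and $\sum_jz_j^4\le Cd$.

The policy's choices depend only on its past, so they cancel from likelihood ratios. After integrating out the coefficients, the likelihood ratio against pure noise is

$$\mathcal L_t(\boldsymbol u)=\exp\big(\tfrac d2\boldsymbol u^\top\boldsymbol H\boldsymbol u\big)\prod_j(1+\tau_j)^{-1/2}. \tag{8}$$

The posterior density of $\boldsymbol u$ is proportional to (8), a Bingham law. Given $(\mathcal F_t,\boldsymbol u)$, the unobserved noise keeps its prior law, and independently

$$z_j\sim\mathcal N\Big(\frac{\langle\boldsymbol Y_j,\boldsymbol u\rangle}{1+\tau_j},\frac1{1+\tau_j}\Big). \tag{9}$$

Let $h_1\ge\dots\ge h_d$ and $\hat{\boldsymbol u}_1,\dots,\hat{\boldsymbol u}_d$ be the eigenvalues and eigenvectors of $\boldsymbol H$, and put $u_i:=\langle\boldsymbol u,\hat{\boldsymbol u}_i\rangle$. Flipping signs and swapping coordinates shows that $\boldsymbol M_t:=\mathbb E[\boldsymbol u\boldsymbol u^\top\mid\mathcal F_t]$ is diagonal in this basis, with nonincreasing entries. Hence **$\hat{\boldsymbol u}$ maximizes the posterior expected performance**, at every stopping time.

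Equation (3) reads $F_T(x)=1+\mathcal E_T$, where

$$F_t(x):=\frac1{1-x}+\frac1d\sum_j\frac{\tau_j}{1+\tau_jx},\qquad\mathcal E_t:=\frac1d\sum_j\tau_jz_j^2.$$

Let $X(F,\vartheta)$ be the largest $x\in[0,1)$ with $F(x)\le\max\{\vartheta,\min F\}$. Since $F''\ge2$, we have $F(x)\ge F(X)+(x-X)^2$ for $x\ge X$. Therefore

$$|X(F,\vartheta)-X(\tilde F,\tilde\vartheta)|^2\le2\max\{\|F-\tilde F\|_\infty,|\vartheta-\tilde\vartheta|\}. \tag{10}$$

### Stage 1. Resolvent estimates that hold for every policy

Put $\boldsymbol R(\vartheta):=(\vartheta\boldsymbol I-\boldsymbol H)^{-1}$ and $x(\vartheta):=1-\operatorname{tr}\boldsymbol R(\vartheta)/d$. Let $\theta_t>h_1$ solve $x(\theta_t)=0$, and note that $\theta_t\le h_1+1$.

Let $\boldsymbol y_j$ be the matrix whose columns are the observed measurements of sample $j$. With $\boldsymbol\delta=(\delta_k)_{k\in\mathcal P_\ell}$, define

$$\boldsymbol\Gamma_\ell(x):=(1-x)\operatorname{diag}(\boldsymbol\delta)+\frac{(1-x)^2}{1+s_\ell x}\boldsymbol\delta\boldsymbol\delta^\top.$$

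**Lemma 7.** *Fix $\eta>0$. Uniformly over $t\le N$ and $\vartheta\in[\theta_t+\eta,1/\eta]$,*

$$\frac1d\sum_j\big\|\tfrac1d\boldsymbol y_j^\top\boldsymbol R(\vartheta)\boldsymbol y_j-\boldsymbol\Gamma_{\ell_j}(x(\vartheta))\big\|=o(1). \tag{11}$$

*Moreover, $F_t(x(\vartheta))=\vartheta+o(1)$ and $x(\vartheta)=X(F_t,\vartheta)+o(1)$. With high probability, $\vartheta>\min F_t$ throughout this range.*

*Proof.* Condition on $\boldsymbol u$ and on coefficients with $\sum_jz_j^2\le2N$. Fix a nonreal $\zeta$, a deterministic assignment of states, and matrices $\boldsymbol C_j$ with entries $\pm1$. Consider

$$Z:=\frac1d\sum_j\operatorname{tr}\Big(\boldsymbol C_j\big[\tfrac1d\boldsymbol y_j^\top\boldsymbol R(\zeta)\boldsymbol y_j-\boldsymbol\Gamma_{\ell_j}(x(\zeta))\big]\Big).$$

On $\{\|\boldsymbol D\|\le C\}$, the quantity $|\operatorname{Im}x(\zeta)|$ is bounded below, so all the summands are bounded.

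Let $\boldsymbol R_j$ be the resolvent with sample $j$ omitted. It is bounded and independent of that sample's noise, and $\operatorname{tr}\boldsymbol R_j-\operatorname{tr}\boldsymbol R=O(1)$. Hence $\boldsymbol y_j^\top\boldsymbol R_j\boldsymbol y_j/d=(1-x(\zeta))\operatorname{diag}(\boldsymbol\delta)$, up to an $L^1$ error $O((1+z_j^2)/\sqrt d)$. The identity

$$\boldsymbol R=\boldsymbol R_j+\frac{\boldsymbol R_j\boldsymbol Y_j\boldsymbol Y_j^\top\boldsymbol R_j}{d(1+\tau_j)-\boldsymbol Y_j^\top\boldsymbol R_j\boldsymbol Y_j}$$

then gives $Z\to0$ in probability, uniformly in the deterministic choices.

The first part of $Z$ has the form $d^{-1}\operatorname{tr}(\boldsymbol C\boldsymbol D^\top(\zeta\boldsymbol I-\boldsymbol D\boldsymbol W\boldsymbol D^\top)^{-1}\boldsymbol D)$, with $\boldsymbol C,\boldsymbol W$ block diagonal and bounded. The second part is Lipschitz in $x(\zeta)$. So on the convex set $\{\|\boldsymbol D\|\le C\}$, $Z$ is $O(d^{-1/2})$-Lipschitz in the Frobenius norm of $\boldsymbol D$. It is thus $O(1/d)$-Lipschitz in the standard Gaussian noise entries.

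Extend its real and imaginary parts with the same Lipschitz constant. Their medians are $o(1)$, so for large $d$,

$$\mathbb P(|Z|>\varepsilon,\ \|\boldsymbol D\|\le C)\le4e^{-\varepsilon^2d^2/C_\zeta}.$$

There are only $e^{O(d)}$ choices of states and signs. A union bound proves (11) at $\zeta$ for all assignments at once, including those produced by the policy.

For real $\vartheta$ in the stated range, $x(\vartheta)\in(0,1)$ and $\|\boldsymbol R(\zeta)-\boldsymbol R(\vartheta)\|\le2|\zeta-\vartheta|/\eta^2$ when $|\zeta-\vartheta|\le\eta/2$. Finite nets of nonreal points therefore give (11).

Next, $\mathbf 1^\top\boldsymbol\Gamma_\ell(x)\mathbf 1=(1-x)s_\ell(1+s_\ell)/(1+s_\ell x)$. Substituting (11) into $\operatorname{tr}((\vartheta\boldsymbol I-\boldsymbol H)\boldsymbol R)=d$ and dividing by $1-x(\vartheta)\ge\eta$ gives $F(x(\vartheta))=\vartheta+o(1)$. The same holds at $\vartheta-\eta/2$. Since $x(\cdot)$ increases and $F$ is convex, $\vartheta>\min F$ and $x(\vartheta)$ lies to the right of the minimizer. Now apply (10). □

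From here on, let $\eta\to0$ so slowly that Lemma 7 still holds and $\eta\ge1/\log d$. Set

$$\boldsymbol R:=\boldsymbol R(\theta_t+\eta),\qquad\gamma_t:=x(\theta_t+\eta).$$

Then $\gamma_t$ is $\mathcal F_t$-measurable, and with high probability $0<\gamma_t\le1-1/C$ for all $t$.

### Stage 2. Decomposing the posterior

We use the classical representation of a Bingham law as a conditioned Gaussian; see, e.g., [13].

**Lemma 8.** *Fix $t$, and suppose that the observed columns of $\boldsymbol D$ form a matrix of norm at most $C$. There is a random vector $\boldsymbol m$, independent of the remaining variables given $(\mathcal F_t,\boldsymbol u)$, such that each of the following has probability $1-o(1/d)$ given $\mathcal F_t$.*

*(a) $\boldsymbol u^\top\boldsymbol H\boldsymbol u=\theta_t-1+o(1)$.*

*(b) $\|\boldsymbol m\|^2=\gamma_t+o(1)$, and $\langle\boldsymbol u-\boldsymbol m,\boldsymbol v\rangle=o(1)$ for any given $\mathcal F_t$-measurable unit vector $\boldsymbol v$.*

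*(c) For given $\mathcal F_t$-measurable functions $\varphi_j$ that are uniformly bounded and Lipschitz,*

$$\frac1d\sum_j\Big(\varphi_j(\boldsymbol y_j^\top\boldsymbol m,\boldsymbol y_j^\top\boldsymbol u)-\mathbb E_{\boldsymbol G_j}\varphi_j(\boldsymbol y_j^\top\boldsymbol m,\boldsymbol y_j^\top\boldsymbol m+\boldsymbol G_j)\Big)=o(1),$$

*where $\boldsymbol G_j\sim\mathcal N(0,\boldsymbol y_j^\top\boldsymbol R\boldsymbol y_j/d)$.*

*(d) For fixed $\Delta>0$, the projection of $\boldsymbol m$ onto the eigenvectors with $h_i\le\theta_t-\Delta$ has norm $o(1)$.*

*Proof.* Take independent vectors $\boldsymbol\xi'\sim\mathcal N(0,(\boldsymbol R(\theta_t)-\boldsymbol R)/d)$ and $\boldsymbol\xi''\sim\mathcal N(0,\boldsymbol R/d)$, and put $\boldsymbol\xi:=\boldsymbol\xi'+\boldsymbol\xi''$. Given $\|\boldsymbol\xi\|=1$, the vector $\boldsymbol\xi$ has the posterior law of $\boldsymbol u$. Draw $\boldsymbol m$ from the law of $\boldsymbol\xi'$ given $\boldsymbol\xi=\boldsymbol u$.

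We first bound the cost of this conditioning. Write $\|\boldsymbol\xi\|^2=\sum_i\omega_i\chi_i^2$ with independent one-degree chi-squares. Here $\sum_i\omega_i=1$, and the largest weight is $\omega_1\ge1/d$.

The sum $S:=\sum_{i\ge2}\omega_i\chi_i^2$ has variance at most $2\omega_1$ and kurtosis at most $15$. A centered variable $V$ satisfies $\mathbb P(V\le0)\ge(\mathbb EV^2)^2/(4\mathbb EV^4)$, so $\mathbb P(S\le\mathbb ES)\ge1/60$. By Chebyshev's inequality, $\omega_1\le1-S\le\omega_1+16\sqrt{\omega_1}$ with probability at least $1/120$. On this event, the density of $\omega_1\chi_1^2$ at $1-S$ is at least $(2\pi)^{-1/2}e^{-1/2-8\sqrt d}$. So the density of $\|\boldsymbol\xi\|$ at $1$ is at least $e^{-9\sqrt d}$ for large $d$.

The joint density of $(\boldsymbol\xi',\boldsymbol\xi)$ decreases along rays. Integrating over radii in $[1-1/d,1]$ gives, for every Borel set $\mathcal S$,

$$\mathbb P((\boldsymbol m,\boldsymbol u)\in\mathcal S\mid\mathcal F_t)\le e^{10\sqrt d}\ \mathbb P\Big(\frac{(\boldsymbol\xi',\boldsymbol\xi)}{\|\boldsymbol\xi\|}\in\mathcal S,\ 1-\tfrac1d\le\|\boldsymbol\xi\|\le1\Big).$$

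It thus suffices to prove the claims for the Gaussian vectors on this shell, with failure probability $O(e^{-d/(C\log^3d)})$. Rescaling by $\|\boldsymbol\xi\|$ changes each quantity by $O(1/d)$.

For (a), $d\,\boldsymbol\xi^\top(\theta_t\boldsymbol I-\boldsymbol H)\boldsymbol\xi$ is chi-square with $d$ degrees of freedom.

For (b) and (c), condition on $\boldsymbol\xi'$. The covariance of $\boldsymbol\xi''$ has trace $1-\gamma_t$ and norm at most $1/(\eta d)$. So $O(1)$-Lipschitz functions of $\boldsymbol\xi''$ lie within $1/\log d$ of their means with the required probability. Apply this first to $\|\boldsymbol\xi''\|$, which lets us assume $\|\boldsymbol\xi'\|\le3$. Then apply it to $\langle\boldsymbol\xi'',\boldsymbol\xi'\rangle$, to $\langle\boldsymbol\xi'',\boldsymbol v\rangle$, and to the sum in (c). That sum is $O(1)$-Lipschitz by the norm assumption.

For (d), the covariance of $\boldsymbol\xi'$ on the subspace in question has norm at most $\eta/(\Delta^2d)$. A chi-square tail bound finishes the proof. □

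By (9), $\sum_j(1+\tau_j)z_j^2$ is conditionally a noncentral chi-square with mean $N+d\,\boldsymbol u^\top\boldsymbol H\boldsymbol u$. Also $\sum_jz_j^2=N+o(d)$. So (a) and a union bound give $\theta_t=1+\mathcal E_t+o(1)$ uniformly in $t$. By Lemma 7, again uniformly in $t$,

$$F_t(\gamma_t)=1+\mathcal E_t+o(1),\qquad\gamma_t=X(F_t,1+\mathcal E_t)+o(1). \tag{12}$$

The Cauchy–Schwarz inequality gives $|\mathcal E_t-\mathcal E_{t'}|\le C(|t-t'|/d)^{1/2}$, and clearly $\|F_t-F_{t'}\|_\infty\le C|t-t'|/d$. Hence (10) yields

$$|\gamma_t-\gamma_{t'}|\le C(|t-t'|/d)^{1/4}+o(1). \tag{13}$$

Finally, (b) shows that at any stopping time $t$, every unit-norm estimator obeys

$$\langle\boldsymbol u,\tilde{\boldsymbol u}\rangle^2\le\gamma_t+o(1). \tag{14}$$

### Stage 3. Proof of Theorem 1

We must show that $\boldsymbol m$ lies along one eigenvector. Fix $\varepsilon>0$.

**(A gap.)** The average $\bar{\mathcal L}_t$ of (8) over the sphere is the likelihood ratio of the data against pure noise. So $\mathbb P(\bar{\mathcal L}_t\le d^{-2})\le d^{-2}$.

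For $\vartheta>h_1$, the integral of $\exp(-\frac d2\boldsymbol\xi^\top(\vartheta\boldsymbol I-\boldsymbol H)\boldsymbol\xi)$ over $\mathbb R^d$ is at least the volume of the unit ball times the average of the integrand over the sphere. Therefore, uniformly in $t$,

$$-o(1)\le\frac2d\log\bar{\mathcal L}_t\le\Phi(\vartheta)+o(1),$$

where

$$\Phi(\vartheta):=\vartheta-1-\frac1d\log\det(\vartheta\boldsymbol I-\boldsymbol H)-\frac1d\sum_j\log(1+\tau_j).$$

Define

$$\Psi(x):=\int_0^xyF'(y)\,dy=xF(x)+\log(1-x)-\frac1d\sum_j\log(1+\tau_jx).$$

The derivatives of $\Phi(\vartheta)$ and $\Psi(X(F,\vartheta))$ are $x(\vartheta)$ and $X(F,\vartheta)$, which agree up to $o(1)$ by Lemma 7. As $\vartheta\to\infty$, both functions equal $\vartheta-1-\log\vartheta-d^{-1}\sum_j\log(1+\tau_j)+O(1/\vartheta)$. Consequently $\Psi(\gamma_t)=\Phi(\theta_t+\eta)+o(1)\ge-o(1)$.

On the other hand, $F''\ge2$ gives $\Psi(\gamma)\le\gamma^2F'(\gamma)/2-\gamma^3/3$. So $F'(\gamma_t)\ge\varepsilon/2$ whenever $\gamma_t\ge\varepsilon$. Since $F''\le C$ on $[0,\gamma_t]$ and $\theta_t=F(\gamma_t)+o(1)$, there is $\Delta=\Delta(\varepsilon)>0$ such that, with high probability and for all $t$,

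$$\gamma_t\ge\varepsilon\quad\Longrightarrow\quad\theta_t\ge\min F_t+2\Delta. \tag{15}$$

**(Few outliers.)** Fix an assignment of states. On $\boldsymbol u^\perp$, the quadratic form of $\boldsymbol H$ equals that of $\boldsymbol G\boldsymbol S^2\boldsymbol G^\top/d$. Here $\boldsymbol G$ is a standard Gaussian matrix and $\boldsymbol S^2=\operatorname{diag}(a_j)$, with $a_j=\tau_j/(1+\tau_j)$.

Let $\boldsymbol g\in\mathbb R^d$ and $\boldsymbol g'\in\mathbb R^N$ be independent standard Gaussians. For every $x\in[0,1)$, the Sudakov–Fernique, Cauchy–Schwarz and Jensen inequalities give

$$\begin{aligned}\mathbb E\|\boldsymbol G\boldsymbol S\|&\le\mathbb E\max_{\|\boldsymbol v\|=1}\big(\|\boldsymbol S\boldsymbol v\|\|\boldsymbol g\|+\langle\boldsymbol g',\boldsymbol S\boldsymbol v\rangle\big)\\&\le\mathbb E\Big(\frac{\|\boldsymbol g\|^2}{1-x}+\sum_j\frac{a_j(g'_j)^2}{1-(1-x)a_j}\Big)^{1/2}\le\sqrt{dF(x)}.\end{aligned}$$

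The sum of the top $K$ singular values of $\boldsymbol G\boldsymbol S/\sqrt d$ is $\sqrt{K/d}$-Lipschitz in $\boldsymbol G$. So the $K$th exceeds $\sqrt{\min F}+b$ with probability at most $e^{-Kb^2d/2}$. For a large constant $K$, this survives a union bound over the $(L+1)^N$ assignments.

By interlacing, $h_{K+1}\le\min F_t+\Delta$ for all $t$ with high probability. Now (15) and Lemma 8(b),(d) give

$$\gamma_t\ge\varepsilon\quad\Longrightarrow\quad u_1^2+\dots+u_K^2=\gamma_t+o(1). \tag{16}$$

**(No ties.)** We use a martingale argument in the spirit of [14]. Let $J_t:=\mathbb E[u_1^2u_2^2\mid\mathcal F_t]$. Let $\boldsymbol y_{j\ell}$ be the next measurement, and put $\psi_t:=\langle\boldsymbol y_{j\ell},\hat{\boldsymbol u}_1\rangle\langle\boldsymbol y_{j\ell},\hat{\boldsymbol u}_2\rangle$, using the eigenvectors at time $t$. By (9), and since $\boldsymbol M_t$ is diagonal,

$$J_t/C\le\delta_\ell^2\,\mathbb E[z_j^2u_1^2u_2^2\mid\mathcal F_t]=\mathbb E[\psi_tu_1u_2\mid\mathcal F_t]=\mathbb E[\psi_t\,\hat{\boldsymbol u}_1^\top(\boldsymbol M_{t+1}-\boldsymbol M_t)\hat{\boldsymbol u}_2\mid\mathcal F_t].$$

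Each sample is measured at most $L$ times, so $\sum_t\mathbb E\psi_t^2\le Cd$. Since $\boldsymbol M_t$ is a martingale of Frobenius norm at most one, $\sum_t\mathbb E\|\boldsymbol M_{t+1}-\boldsymbol M_t\|_F^2\le1$. The Cauchy–Schwarz inequality gives $\sum_t\mathbb EJ_t\le C\sqrt d$.

We also have $\mathbb E[u_2^4\mid\mathcal F_t]\le3J_t$. Indeed, given the other coordinates, the polar angle $\omega$ of $(u_1,u_2)$ has density nondecreasing in $\cos^2\omega$. The function $\sin^2\omega\,(\sin^2\omega-3\cos^2\omega)$ has uniform mean zero, and it changes sign from positive to negative as $\cos^2\omega$ increases. Its posterior mean is therefore nonpositive. It follows that $\mathbb E[u_i^2\mid\mathcal F_t]\le\sqrt{3J_t}$ for every $i\ge2$.

Choose a deterministic grid of boundedly many times, starting at $0$ and leaving gaps of at most $\varepsilon d$ in $[0,N]$, such that $\mathbb EJ_t\to0$ at its positive times. By (16) and $\gamma_0\to0$, we have $u_1^2\ge\gamma_t-\varepsilon-o(1)$ at every grid time.

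The estimate from the last grid time not exceeding $T$ is $\mathcal F_T$-measurable. So Bayes optimality and (13) show that the final estimate satisfies

$$\mathbb E\langle\boldsymbol u,\hat{\boldsymbol u}\rangle^2\ge\mathbb E\gamma_T-\varepsilon-C\varepsilon^{1/4}-o(1).$$

Since $\varepsilon$ is arbitrary, (14) forces $\langle\boldsymbol u,\hat{\boldsymbol u}\rangle^2=\gamma_T+o(1)$.

Finally, $0\le r\le X(F_T,1+\mathcal E_T)=\gamma_T+o(1)$. When $\gamma_T\ge\varepsilon$, (15) gives $1+\mathcal E_T>\min F_T$, so $r=X(F_T,1+\mathcal E_T)$. Hence $r=\gamma_T+o(1)$. □

The theorem applies at every stopping time. Since earlier estimates remain available, (14) also shows that $\gamma$ is nondecreasing between stopping times, up to $o(1)$.

### Stage 4. Which sets of samples can be selected?

Put $p_{j\ell}:=\langle\boldsymbol y_{j\ell},\boldsymbol u\rangle$ for all sources, observed or not. The vectors $(z_j,\boldsymbol p_j)$ are IID, with a law $\mu$ under which $p_\ell=\delta_\ell z+\sqrt{\delta_\ell}g_\ell$. With $P_\ell:=\sum_{k\in\mathcal P_\ell}p_k$, the pair $(z,P_\ell)$ has the law of $(z,B(s_\ell))$.

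For a set $\mathcal A$ of samples, let $\mu_{\mathcal A}$ put mass $1/d$ at $(z_j,\boldsymbol p_j)$ for each $j\in\mathcal A$. The measure of the whole pool converges to $\alpha\mu$, so these measures are tight and $z^2$ is uniformly integrable under them. Below, limits are joint limits in distribution along a subsequence. They may be random, and statements about them hold almost surely.

We use two definitions.

- $\mathcal A$ has *weight $\Pi$ at $\ell$* if the limiting integral of each bounded continuous $\varphi(z,P_\ell)$ under $\mu_{\mathcal A}$ is $\mathbb E[\Pi\,\varphi(z,B(s_\ell))]$. A weight and its lifts up to $s_\ell$ are interchangeable.
- $\mathcal A$ is *decided at $\ell$ by a stopping time $t$* if it is $\mathcal F_t$-measurable, its members have visited state $\ell$ by time $t$, and each sample's membership is known before any of its measurements outside $\mathcal P_\ell$ is seen.

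For example, the samples in state $\ell$ at time $t$ form such a set. So do the samples that receive a given source $k$ with $k^-=\ell$ between an earlier stopping time and $t$.

**Lemma 9.** *Let $\mathcal A$ be decided at $\ell$ by $t$, and let $\gamma_t\to x$.*

*(a) $\mathcal A$ has a unique weight $\Pi$ at $\ell$ that is a function of $B(s_\ell x)$ with values in $[0,\alpha]$. It is also a weight at every $k$ with $k^-=\ell$.*

*(b) Suppose that $x>0$ and that all members of $\mathcal A$ are in state $\ell$ at time $t$. Put*

$$\sigma_j:=\operatorname{sign}\langle\boldsymbol u,\hat{\boldsymbol u}\rangle\,\sqrt x\,\frac{1+s_\ell x}{1+s_\ell}\langle\boldsymbol Y_j,\hat{\boldsymbol u}\rangle.$$

*Then the limiting measure of $(\sigma_j,z_j,P_{j\ell})$ over $\mathcal A$ is the law of $(B(s_\ell x),z,B(s_\ell))$ weighted by $\Pi$.*

*Proof.* We repeatedly use that convolution with a Gaussian kernel is injective on tempered measures, as Fourier transformation shows. A positive measure with bounded Gaussian convolution is tempered. In particular, lifting is injective, which gives uniqueness.

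**(Fresh noise.)** Reveal all remaining measurements one by one after time $N$, and add $\boldsymbol u$ and the coefficients to the filtration. For bounded functions, consider

$$\frac1d\sum_{j\in\mathcal A}\varphi\big(z_j,(p_{jk})_{k\in\mathcal P_\ell}\big)\prod_{k\notin\mathcal P_\ell}\varphi_k(\langle\boldsymbol g_{jk},\boldsymbol u\rangle).$$

Membership and the first factor are known before any factor of the product is revealed. So replacing those factors by their means changes the sum by a martingale with $NL$ increments of size $O(1/d)$. Hence the limiting density $d\mu_{\mathcal A}/d\mu$ depends only on $z$ and $(p_k)_{k\in\mathcal P_\ell}$. This also proves the last claim of (a).

**(Gaussian smoothing.)** Consider the members of $\mathcal A$ in state $k$ at time $t$. By (9), (11) and Lemma 8(c), their limiting measure is a mixture of laws of the following kind. The coordinates of $\boldsymbol p$ in $\mathcal P_k$ are Gaussian with covariance $\boldsymbol\Gamma_k(x)$, and given them, the other variables have the same conditional law as under $\mu$. The means are distributed as the vectors $\boldsymbol y_j^\top\boldsymbol m$, which are tight since $\sum_j\|\boldsymbol y_j^\top\boldsymbol m\|^2\le Cd\|\boldsymbol m\|^2$.

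Under $\mu$, these coordinates have covariance $\boldsymbol\Gamma_k(0)$. If $x=0$, then $\boldsymbol m\to0$, so $\mu_{\mathcal A}$ tends to a multiple of $\mu$ and (a) follows. If $x>0$, the Sherman–Morrison formula gives

$$\boldsymbol\Gamma_k(x)^{-1}=\boldsymbol\Gamma_k(0)^{-1}+\frac x{1-x}\operatorname{diag}(\boldsymbol\delta)^{-1}. \tag{17}$$

Let $\mathsf K$ be the centered Gaussian density on $\mathbb R^L$ with covariance $\frac{1-x}x\operatorname{diag}(\delta_1,\dots,\delta_L)$. By (17), the density of each law in the mixture relative to $\mu$ is a multiple of a translate of the $\mathcal P_k$-marginal of $\mathsf K$. Sum over states, using Lebesgue measure in the other coordinates. This shows that in the limit

$$d\mu_{\mathcal A}/d\mu=(\nu*\mathsf K)(\boldsymbol p)$$

for a positive measure $\nu$.

This argument used only $\mathcal F_t$-measurability, so it also applies to the complement of $\mathcal A$. The two densities sum to $\alpha$. By injectivity, $\nu$ has a Lebesgue density $f$ with $0\le f\le\alpha$. By the first step and injectivity, $f$ depends only on the coordinates in $\mathcal P_\ell$.

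Let $\boldsymbol o$ be $\boldsymbol p$ plus independent noise of density $\mathsf K$, and put $O:=\sum_{k\in\mathcal P_\ell}o_k$. Computing covariances shows that $(xO,z,P_\ell)$ has the law of $(B(s_\ell x),z,B(s_\ell))$. It also shows that the residuals $o_k-\delta_kO/s_\ell$, for $k\in\mathcal P_\ell$, are independent of this triple. So $\Pi:=\mathbb E[f(\boldsymbol o)\mid O]$ proves (a).

**(Scores.)** Theorem 1 and Lemma 8(b) give $\|\boldsymbol m-\operatorname{sign}\langle\boldsymbol u,\hat{\boldsymbol u}\rangle\sqrt x\,\hat{\boldsymbol u}\|\to0$. So we may replace $\sigma_j$ by $\frac{1+s_\ell x}{1+s_\ell}\langle\boldsymbol Y_j,\boldsymbol m\rangle$.

By Lemma 8(c), the limiting conditional law of $P_\ell$ given $\sigma$ is Gaussian with mean $\frac{1+s_\ell}{1+s_\ell x}\sigma$ and variance $\mathbf 1^\top\boldsymbol\Gamma_\ell(x)\mathbf 1$. Together with (9), this is exactly the law of $(z,B(s_\ell))$ given $B(s_\ell x)=\sigma$. Part (a) and injectivity identify the law of $\sigma$. □

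### Stage 5. Proof of Theorem 2(b)

For rational $x\in(0,\rho)$, let $t_x$ be the first time that $\gamma_t\ge x$, or $T$ if that is earlier. Take a joint subsequential limit of $\boldsymbol n/d$, $\gamma_T$, the $\gamma_{t_x}$, and the countably many measures used below. By (14), it suffices to show that $\lim\boldsymbol n/d\in\mathcal C(\rho)$ on the event $\lim\gamma_T\ge\rho$.

On this event, $\gamma_{t_x}\to x$ by (13). Let $\Pi_\ell(x)$ be the weight that Lemma 9 assigns to the samples that have received source $\ell$ by $t_x$. It is a function of $B(s_{\ell^-}x)$.

- These samples split into those still in state $\ell$ and those that have received a source $k$ with $k^-=\ell$. Each part is decided at $\ell$ by $t_x$. Uniqueness and nonnegativity of weights give (S1).
- The samples that receive source $\ell$ during $(t_x,t_{x'}]$ have a nonnegative weight that is a function of $B(s_{\ell^-}x')$. Uniqueness gives (S2).
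- The first identity of (12), telescoped by (4), gives (S3) with equality.

For every real $x\in(0,\rho]$, now redefine $\Pi_\ell(x)$ as the increasing limit of $[\Pi_\ell(y)]_{s_{\ell^-}x}$ over rational $y\uparrow x$. Bounded convergence preserves (S1)–(S3). The result is a $\rho$-schedule with usage at most $\lim\boldsymbol n/d$. □

### Stage 6. Proof of Theorem 2(a)

Choose a schedule with usage strictly below $\boldsymbol c$. Averaging with its reflection makes all its functions even. Multiply it by $1+\beta$, with $\beta>0$ small enough that the usage stays below $\boldsymbol c$. Take $\alpha>\sum_\ell c_\ell$.

First apply each source $\ell$ to $c_\ell^0d+O(1)$ samples without looking at the data. By Lemma 5, this is possible and $\sum_\ell(s_\ell^2-s_{\ell^-}^2)c_\ell^0\ge1+\beta$. So (3) gives a positive limiting performance. Choose $0<x_1<\dots<x_I=\rho$, with $x_1$ below that performance and

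$$\frac{x_{i+1}}{1-x_{i+1}}<(1+\beta)\frac{x_i}{1-x_i}. \tag{18}$$

We maintain that the samples that have received source $\ell$ have a deterministic even weight $Q_\ell$, initially $c_\ell^0$. By (12), the performance then has a deterministic limit $\hat x$, which never decreases.

Round $i<I$ starts with $\hat x>x_i$. Lift each $Q_\ell$ to $s_{\ell^-}x_i$. Then $Q_\ell\le\Pi_\ell(x_i)$, by Lemma 5 in the first round and by (S2) afterwards.

Process $\ell=1,\dots,L$ in order, and write $k=\ell^-$. The samples in state $k$ have weight

$$V=[\Pi_k(x_i)]_{s_kx_i}-\sum_{h:\,h^-=k}Q_h,$$

where $\Pi_0:=\alpha$. By (S1), or by the choice of $\alpha$ when $k=0$, we have $V\ge\Pi_\ell(x_i)-Q_\ell$. Recompute $\hat{\boldsymbol u}$, and apply source $\ell$ independently to each sample in state $k$ with probability

$$\frac{[\Pi_\ell(x_i)-Q_\ell]_{s_k\hat x}}{[V]_{s_k\hat x}}\quad\text{evaluated at }B(s_k\hat x)=\sigma_j,$$

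with $0/0:=0$. This function is even, so the unknown sign in $\sigma_j$ is irrelevant. It is continuous because $\hat x>x_i$. By Lemma 9(b), the selected samples have weight $\Pi_\ell(x_i)-Q_\ell$. Thus $Q_\ell$ becomes $\Pi_\ell(x_i)$.

After the round, (S3), (18) and the monotonicity of $w_\ell$ give $F(x_{i+1})<1+\mathcal E$ in the limit. Hence $\hat x>x_{i+1}$, and the induction continues until $\hat x>\rho$. The limiting usage is below $\boldsymbol c$, so enforcing $n_\ell\le c_\ell d$ changes the policy with vanishing probability. □

### Stage 7. Proof of Theorem 3

We compare Algorithm 1 with a schedule. Threshold rules play a similar role in optimal stopping with distribution constraints [15]; here we argue directly.

Take a schedule with slack $1+\beta$ as in Stage 6, and raise $\Pi_1$ to the constant $c_1$. This preserves the constraints and the slack, because $\bar w_1\ge0$. Its usage of source 2 is some $c_2'<\min\{c_1,c_2\}$. Assume $\varepsilon<\min\{c_1,c_2\}-c_2'$, and put $\tilde V(x):=c_1-\Pi_2(x)$.

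Let $x$ be the algorithm's current limiting performance, and let $V$ be the weight of its samples in state 1, as a function of $B=B(s_1x)$. Both are deterministic, by induction over the batches using (12) and Lemma 9. If $x=0$, a batch subtracts the constant $\varepsilon$ from $V$. If $x>0$, it removes mass $\varepsilon$ by replacing $V$ with $V\mathbf 1\{|B|\le a_0\}$ for some $a_0$.

For $x\in(0,\rho]$, write $\bar w=\bar w_2(x)$ as in (7). We claim that both before and after any batch chosen at such a performance $x$,

$$\mathbb E\big[(V-\tilde V(x))\,\bar w\,\mathbf 1\{|B|\le a\}\big]\ge0\quad\text{for all }a\in[0,\infty]. \tag{19}$$

Equivalently, the indicator may be replaced by any bounded, nonnegative, nonincreasing function of $|B|$.

**(Start.)** While the performance is zero, the remeasured samples have a constant weight $Q$, and $c_1s_1^2+Q(s_2^2-s_1^2)\le1$. After one more batch, this expression is at most $1+\varepsilon s_2^2\le1+\beta$ for small $\varepsilon$. Lemma 5, with the slack, then gives $Q\le c_2^0\le c_2'$. So when the performance is first positive, $V=c_1-Q\ge\tilde V(x)$, and (19) holds.

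**(A batch.)** Before the batch, the algorithm's weights $(c_1,c_1-V)$ satisfy (S3) at $x$ with equality, by (12). The batch adds at most $\sqrt{c_1\varepsilon}\,\|\bar w\|_{L^2}\le Cx\sqrt\varepsilon$ to the left side. For small $\varepsilon$, this is less than the slack $\beta x/(1-x)$, uniformly in $x$.

So after the batch, $\mathbb E[V\bar w]\ge\mathbb E[\tilde V(x)\bar w]$. This gives (19) for $a\ge a_0$. For $a<a_0$, nothing has changed.

**(Rising performance.)** Suppose that the performance rises to $x'\in(x,\rho]$, and use primes for quantities at $x'$. The new $V'$ is the lift of $V$, while $\tilde V(x')$ is at most the lift of $\tilde V(x)$ by (S2). So the left side of (19) at $x'$ is at least $\mathbb E[(V-\tilde V(x))\bar w\varphi]$, where

$$\varphi=\frac{\mathbb E[\bar w'\mathbf 1\{|B'|\le a\}\mid B]}{\mathbb E[\bar w'\mid B]}\cdot\frac{\mathbb E[\bar w'\mid B]}{\bar w}.$$

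Given $|B|=b$, the density of $|B'|$ at $b'$ is proportional to $e^{-k_1(b')^2}\cosh(k_2bb')$ for some $k_1,k_2>0$. This family has monotone likelihood ratio, so the first factor is nonincreasing in $|B|$.

By (4), $\mathbb E[\bar w'\mid B]$ equals $\bar w$ plus a nonnegative constant. Also $\bar w$ is positive and increasing in $|B|$. So the second factor is bounded and nonincreasing as well. Hence (19) holds at $x'$, which proves the claim.

Using the test function $1/\bar w$ in (19) gives $\mathbb EV\ge\mathbb E\tilde V(x)$. So after any batch chosen at limiting performance at most $\rho$, the algorithm has used source 2 at most $c_2'd+o(d)$ times, and another full batch is available. There are boundedly many batches, so the limiting performance must exceed $\rho$ before the algorithm stops. It cannot decrease afterwards. □
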